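\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bS}{\mathbf S}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\cS}{\mathcal S}\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
\newcommand{\sS}{\mathsf S}\newcommand{\sY}{\mathsf Y}\newcommand{\sZ}{\mathsf Z}
\newcommand{\sR}{\mathsf R}\newcommand{\sW}{\mathsf W}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}\newcommand{\HH}{\mathbb H}\newcommand{\E}{\mathbb E}
\newcommand{\ci}{\mathrm i}
\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\re}{Re}
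\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\rank}{rank}

\title{\bf Minimax Denoising of High-Rank Square Matrices\\ under Bi-Rotational Invariant Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a real $N\times N$ matrix of rank at most $\rho N$ from one observation with additive bi-rotational invariant noise. The noise has a known law, a limiting spectrum and an asymptotically bounded operator norm. The signal has neither a prior nor a norm bound. We show that the minimax mean squared error converges as $N\to\infty$, give a variational formula for the limit, and attain it for all $\rho$ with one rotational invariant estimator. For every such noise, the limit is within absolute constants of the energy in the top fraction $\rho$ of the noise singular values. It is at least the parameter count $\sigma^2\rho(2-\rho)$, where $\sigma^2$ is the noise power, and we give a criterion for equality. The criterion holds at all ranks for Haar orthogonal noise and for noise with uniform singular values, and at all sufficiently high ranks for every noise. For freely infinitely divisible noise it is also necessary, and it determines a critical rank. When the noise is a sum of $cN$ random rank-one matrices, the minimax risk equals the parameter count if and only if $c\ge6(1-\rho)$. The proofs write the MMSE as an integral against a measure that depends only on the noise, which turns the rank constraint into a bound on a Green potential.
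\end{abstract}

\section{Introduction}

In \emph{matrix denoising} one observes
\[
\bY=\bS+\bZ
\]
and wants to recover the signal $\bS$. Often all that is known about $\bS$ is a bound on its rank, while the noise $\bZ$ can be calibrated but is not white. The basic question is then how small an error can be guaranteed, and how the answer depends on the spectrum of the noise.

There is a natural benchmark. The $N\times N$ matrices of rank $\rho N$ form a manifold of dimension $\rho(2-\rho)N^2$. If the noise entries have variance $\sigma^2/N$, the projection of the noise on a linear subspace of this dimension has normalized squared norm $\sigma^2\rho(2-\rho)$. We call this number the \emph{parameter count}. This paper determines, for large classes of bi-rotational invariant noise, whether the parameter count is the true limit of estimation.

\paragraph{Finite rank.}
When the rank stays bounded, the outlying singular values and vectors of $\bY$ are described in \cite{BN}. Optimal shrinkage rules follow, both for white noise \cite{SN,GD} and for general invariant noise \cite{Nad}. Replica predictions for rank-one signals with entrywise priors in invariant noise are given in \cite{Chen}.

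\paragraph{Linear rank regime.}
When the rank is proportional to $N$, \emph{rotational invariant estimators} (RIEs) keep the singular vectors of $\bY$ and change its singular values. They were derived for symmetric matrices in \cite{BABP} and for non-symmetric ones in \cite{Tro,LMG,PM}. Our starting point is the work of Pourkamali and Macris \cite{PM}. They obtain, by the replica method, an RIE for arbitrary bi-rotational invariant noise that needs no information on the signal. They conjecture its optimality and test it on two non-Gaussian noise models. Their error formulas refer to one given signal spectrum. Non-Gaussian noise is also the subject of \cite{He,Beyond}.

\paragraph{Worst-case guarantees.}
For Gaussian noise, Donoho and Gavish \cite{DG} computed the minimax risk of singular value soft thresholding at linear rank. They proved that the parameter count is an asymptotic lower bound for all estimators, and asked whether the gap between the two, a factor of up to $3$, can be closed. Romanov and Gavish \cite{RG} conjectured that the lower bound is tight. He, Chen, Ma, Zhang and Yuan \cite{He} recently showed that, for a fixed signal spectrum, the ratio of the Gaussian MMSE to the noise variance is decreasing, with a dimension count as its small-noise limit. This is the closest earlier result, and in view of it we do not claim the Gaussian bound on the MMSE as new. We know of no corresponding result for other invariant noise.

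\paragraph{Main contributions.}
We consider real \emph{square} matrices as $N\to\infty$, with noise of known law that satisfies Assumption~\ref{A} below.
\begin{itemize}
\item For every such noise:
\begin{itemize}
\item The minimax risk has a limit $\cM(\rho)$, given by a variational formula. A regularized form of the estimator of \cite{PM} attains it without knowing $\rho$ (Theorem~\ref{T1}).
\item Up to absolute constants, $\cM(\rho)$ is the energy in the top fraction $\rho$ of the noise singular values (Theorem~\ref{T2}).
\item We give a sufficient condition and a necessary condition for $\cM(\rho)$ to equal the parameter count. The sufficient one always holds when $\rho$ is close to $1$ (Theorem~\ref{T3}).
\end{itemize}
\item For freely infinitely divisible noise the two conditions coincide. There is an explicit critical rank $\rho_c$ such that equality holds exactly when $\rho\ge\rho_c$ (Theorem~\ref{T4}).
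\item We decide the question at every rank for the square versions of both noise models of \cite{PM}, and for sums of Gaussian and Haar orthogonal matrices (Corollary~\ref{Cor}).
\end{itemize}
Three things are left open. Our method does not cover aspect ratios other than $1$. For general noise the sufficient and the necessary condition need not coincide. Below the critical rank we have the variational formula, bounds, and the slope at $\rho=0$, but no closed form.

Section~\ref{S2} presents the model, the estimator and the results for general noise. Section~\ref{S3} treats infinitely divisible noise and Section~\ref{S4} the examples. The proofs are in Section~\ref{S5}, and the tools from free probability are in the appendices.

\textit{Notation}: $\HH$ is the upper half-plane and $dA$ is area measure. For a measure $\mu$ on $\R$ we write $|\mu|$ for its mass, $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$ and $F_\mu=1/G_\mu$. Spectral distributions are always symmetrized: $\mu_S=\frac1{2N}\sum_j(\delta_{s_j}+\delta_{-s_j})$, where the $s_j$ are the singular values of $\bS$. The operator norm is $\|\cdot\|$. The Green function of $\HH$ is $g(\theta,\theta')=\ln|(\bar\theta-\theta')/(\theta-\theta')|$.

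\section{Denoising Model and Minimax Risk}\label{S2}

Let $\bY=\bS+\bZ\in\R^{N\times N}$ with $\bS$ deterministic. The following assumption is in force throughout.

\begin{assumption}\label{A}
$\bU\bZ\bV^\intercal$ has the law of $\bZ$ for all orthogonal $\bU,\bV$. The spectral distribution of $\bZ$ converges weakly in probability to a law $\mu_Z\ne\delta_0$. For some constant $K$, $\E\big[\|\bZ\|^2\mathbf 1\{\|\bZ\|>K\}\big]\to0$.
\end{assumption}

Thus $\mu_Z$ is supported in $[-K,K]$. Put $\sigma^2=\int x^2\mu_Z(dx)$. For $0<\rho<1$ the minimax risk is
\[
\cM_N(\rho)=\inf_{\Theta}\ \sup_{\rank\bS\le\rho N}{\rm MSE}(\Theta,\bS),\qquad {\rm MSE}(\Theta,\bS)=\frac1N\E\|\Theta(\bY)-\bS\|_{\rm F}^2,
\]
where the infimum is over all measurable estimators. If $\bY=\sum_j\gamma_j\bu_j\bv_j^\intercal$ is an SVD, an RIE has the form $\sum_j\xi_j\bu_j\bv_j^\intercal$. The \emph{oracle} uses $\xi_j=\bu_j^\intercal\bS\bv_j$ and has the smallest loss in this class.

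\subsection{A formula for the MMSE}

Write $F=F_{\mu_Z}$, and for $\omega\in\HH$ define
\[
y(\omega)=\im F(\omega),\qquad t(\omega)=\frac{\im\omega}{y(\omega)}\in(0,1),\qquad \Lambda(d\omega)=\frac2\pi\,y\,|\nabla t|^2\,dA(\omega).
\]
For a compactly supported symmetric law $\mu$, set
\begin{equation}\label{mmse}
\mmse(\mu)=\sigma^2-\int_\HH\ \sum_{w\in\HH:\,F_\mu(w)=F(\omega)}\big(\im w+\im\omega-y(\omega)\big)_+\ \Lambda(d\omega).
\end{equation}
Theorem~\ref{T1} justifies the name. The useful feature of \eqref{mmse} is that $\Lambda$ does not depend on the signal.

\subsection{The estimator}\label{Sest}

Let $\mathcal C$ be the rectangular R-transform of $\mu_Z$ at aspect ratio $1$. It is the power series determined by $\omega G_{\mu_Z}(\omega)-1=\mathcal C(G_{\mu_Z}(\omega)^2)$ near infinity. Fix $H\ge2K$ such that $\mathcal C$ converges in a neighborhood of $\{|u|\le H^{-2}\}$. The rule of \cite{PM} evaluates $\mathcal C(G^2)$ on the real axis, where $\mathcal C$ may be multivalued. We evaluate it far from the axis and then continue analytically. Given $0<\eta<H$, $\delta>0$ and an integer $d$, proceed as follows.
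\begin{enumerate}
\item Compute the SVD of $\bY$. Let $G_N=G_{\mu_Y}$, and let $\widehat C(z)=\mathcal C(G_N(z)^2)$ for $\im z\ge H$.
\item Let $T_d\widehat C(x)$ be the value at $x+\ci\eta$ of the degree-$d$ Taylor polynomial of $\widehat C$ at $x+2\ci H$. Put $\hat p(x)=-\frac1\pi\im G_N(x+\ci\eta)$ and $\hat q(x)=-\frac1\pi\im T_d\widehat C(x)$.
\item Where $\hat p>\delta$, let $\psi$ be $\hat q/\hat p$ clipped to $[-K,K]$. Elsewhere let $\psi=0$. Let $\tilde\psi$ be the convolution of $\psi$ with the kernel $\eta/(\pi(x^2+\eta^2))$. Output
\begin{equation}\label{est}
\widehat\Xi(\bY)=\sum_j\big(\gamma_j-\tilde\psi(\gamma_j)\big)\bu_j\bv_j^\intercal .
\end{equation}
\end{enumerate}

\subsection{Minimax risk}

\begin{theorem}[\textbf{Variational formula}]\label{T1}
Under Assumption~\ref{A} the following hold.
\begin{enumerate}
\item[(a)] There are sequences $\eta_N,\delta_N,d_N$, depending only on the laws of the noise, such that
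\[
\limsup_{N\to\infty}\ \sup_{\bS\in\R^{N\times N}}\big\{{\rm MSE}(\widehat\Xi,\bS)-\mmse(\mu_S)\big\}\le0 .
\]
\item[(b)] If $\|\bS\|$ stays bounded and $\mu_S\to\mu$, then the MSEs of $\widehat\Xi$ and of the oracle both converge to $\mmse(\mu)$.
\item[(c)] For every $\rho\in(0,1)$,
\[
\lim_{N\to\infty}\cM_N(\rho)=\cM(\rho):=\sup\big\{\mmse(\mu):\ \mu(\{0\})\ge1-\rho\big\}.
\]
The supremum is over compactly supported symmetric laws, and it is unchanged if restricted to finitely supported ones. The estimator $\widehat\Xi$ is asymptotically minimax for every $\rho$.
\end{enumerate}
\end{theorem}

Part (b) is the optimality conjectured in \cite{PM}, for square matrices and the regularized rule. Here it is a step toward (c), which also needs the uniformity over unbounded signals in (a). The remaining results analyze the variational problem.

Let $Q$ be the nonincreasing quantile function of $|x|$ under $\mu_Z$, and let $\mathcal E(\rho)=\int_0^\rho Q(u)^2du$.

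\begin{theorem}[\textbf{Order of the minimax risk}]\label{T2}
There is an absolute constant $c_0>0$ such that, for every noise satisfying Assumption~\ref{A} and every $\rho\in(0,1)$,
\[
c_0\,\mathcal E(\rho)\le\cM(\rho)\le8\,\mathcal E(\rho).
\]
\end{theorem}

The upper bound holds even for adversarial noise with the same singular values. So knowing that the noise is invariant, and knowing its spectrum, improves the best guarantee by at most a constant factor.

We turn to the exact value. For $0<\tau<1$, $\theta\in\HH$ and $s>0$, define
\[
U_\tau(\theta)=(1-\tau)^2-\sum_{\omega\in\HH:\,F(\omega)=\theta}\big(t(\omega)-\tau\big)_+^2,\qquad k_s(\theta)=\frac{g(\ci s,\theta)}{2s\im\theta},\qquad k_0(\theta)=\frac1{|\theta|^2},
\]
with roots counted with multiplicity. Let
\[
B(\tau)=\inf\Big\{|\chi|:\ U_\tau\le\int k_s\,\chi(ds)\ \text{on }\HH\Big\},\qquad B_\R(\tau)=\sup_{x>0}\ x^2\liminf_{\HH\ni\theta\to x}U_\tau(\theta),
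\]
where $\chi$ ranges over positive measures on $[0,\infty)$. Taking $\chi$ to be a multiple of $\delta_0$ gives
\begin{equation}\label{Bsimple}
B(\tau)\le\sup_{\theta\in\HH}|\theta|^2U_\tau(\theta).
\end{equation}

\begin{theorem}[\textbf{Parameter count}]\label{T3}
For every noise satisfying Assumption~\ref{A} and every $\rho\in(0,1)$,
\begin{equation}\label{bounds}
\sigma^2\rho(2-\rho)\ \le\ \cM(\rho)\ \le\ \inf_{0<\tau<1}\big\{\sigma^2\tau^2+\rho B(\tau)\big\}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $B(\rho)\le2(1-\rho)\sigma^2$, then $\cM(\rho)=\sigma^2\rho(2-\rho)$.
\item[(b)] If $B_\R(\rho)>2(1-\rho)\sigma^2$, then $\cM(\rho)>\sigma^2\rho(2-\rho)$.
\item[(c)] The condition in (a) holds whenever $1-\rho\le\sigma^2/(16K_Z^2)$, where $K_Z=\max{\rm supp}\,\mu_Z$.
\end{enumerate}
\end{theorem}

\begin{remark}
For real $\theta$, the equation $F(\omega)=\theta$ locates the outliers created by one spike of strength $\theta$, and $t$ becomes the overlap $1/F'(\omega)$ \cite{BN}. Thus $\theta^2U_0(\theta)$ corresponds to the rank-one risk of \cite{Nad}. Informally, $\theta^2U_\rho(\theta)$ is the cost of one more spike once a fraction $\rho$ of the singular values is infinite, and $2(1-\rho)\sigma^2$ is that cost at $\theta=\infty$. Part (a) says that testing single spikes of \emph{complex} strength controls all signals of rank $\rho N$.
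\end{remark}

\section{Infinitely Divisible Noise}\label{S3}

A compactly supported symmetric law is freely infinitely divisible when its R-transform has the form $\mathcal C(u)=\int\frac{u}{1-x^2u}L(dx)$, for a finite, symmetric, compactly supported measure $L$. We denote this law by $\mu_L$. Its variance is $|L|$. Such laws describe Gaussian noise plus independent random rank-one terms with bounded amplitudes \cite{BG07}. Define
\[
\Phi_L(\theta)=\int\frac{L(dx)}{|\theta-x|^2}\in[0,\infty],\qquad h_a(k)=\begin{cases}k-k^2/(2a),&k\le a,\\ a/2,&k\ge a.\end{cases}
\]
The function $h_a(k)$ is continuous and nondecreasing in both $a>0$ and $k$.

\begin{theorem}[\textbf{Critical rank}]\label{T4}
Suppose that Assumption~\ref{A} holds with $\mu_Z=\mu_L$. For $\rho\in(0,1)$,
\begin{equation}\label{iff}
\cM(\rho)=\sigma^2\rho(2-\rho)\quad\Longleftrightarrow\quad x^2\,h_{1-\rho}\big(\Phi_L(x)\big)\le\sigma^2\ \text{ for all }x>0 .
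\end{equation}
Hence there is $\rho_c\in[0,1)$ such that $\cM(\rho)$ equals the parameter count for $\rho\ge\rho_c$ and is strictly larger for $\rho<\rho_c$. Furthermore,
\begin{equation}\label{slope}
\lim_{\rho\to0}\frac{\cM(\rho)}\rho=\sup_{0<\rho<1}\frac{\cM(\rho)}\rho=\sup_{x>0}2x^2h_1\big(\Phi_L(x)\big).
\end{equation}
\end{theorem}

\begin{remark}
Rotate $\HH$ about the real axis to fill $\R^4$. Then $\Phi_L$ is the Newtonian potential of a charge $L$ placed on the axis. For a signal law $\mu_{L'}$, formula \eqref{mmse} reads
\[
\mmse(\mu_{L'})=\frac1{2\pi^2}\int_{\R^4}\min\big\{\Phi_{L'},(1-\Phi_L)_+\big\}\,|\nabla\Phi_L|^2 .
\]
The power of the signal is its total charge, and its rank is controlled by its potential at the origin. The proofs follow this picture but are carried out in $\HH$.
\end{remark}

\section{Examples}\label{S4}

The second and third models below are those simulated in \cite{PM}, taken here with square matrices.

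\begin{corollary}\label{Cor}
Let $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] \textbf{Gaussian and orthogonal noise.} Let $\bZ=\sigma_0\mathbf G+\sum_{k=1}^m\sigma_k\mathbf O_k$ be nonzero, with independent terms. Here $\mathbf G$ has i.i.d.\ $\mathcal N(0,1/N)$ entries and the $\mathbf O_k$ are Haar orthogonal. Then $\cM(\rho)=\rho(2-\rho)\sum_{k=0}^m\sigma_k^2$.
\item[(b)] \textbf{Uniform spectral noise.} If $\bZ$ has Haar singular vectors and i.i.d.\ singular values uniform on $[0,2]$, then $\cM(\rho)=\frac43\rho(2-\rho)$.
\item[(c)] \textbf{Sum of rank-one factors.} Let $\bZ=\sum_{k\le cN}\mathbf a_k\mathbf b_k^\intercal$ with independent uniform unit vectors. Then
\[
\cM(\rho)=c\rho(2-\rho)\quad\Longleftrightarrow\quad c\ge6(1-\rho).
\]
For all $c>0$ one also has $\cM(\rho)\ge c\rho/(c+\rho)$.
\end{enumerate}
\end{corollary}

In (c) the parameter count is thus exact at all ranks as soon as there are $6N$ terms. When $c$ and $\rho$ are both small, it underestimates the risk by an unbounded factor. This example also shows that the range in Theorem~\ref{T3}(c) is optimal up to the constant $16$, since $K_Z\ge1$ here.

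\section{Proofs}\label{S5}

\subsection{The measure $\Lambda$}

By Appendix~\ref{AppA} there is a symmetric measure $\beta$ on $[-K_Z,K_Z]$, of mass $\sigma^2$, such that
\begin{equation}\label{nev}
F(\omega)=\omega-G_\beta(\omega),\qquad 1/t(\omega)=1+\Phi_\beta(\omega).
\end{equation}
The functions $y$ and $\im\omega$ are harmonic, and $|\nabla y|=|F'|\le1/t$ by the Schwarz--Pick lemma. Since $y^2\nabla t=y\nabla\im\omega-\im\omega\,\nabla y$, we get
\begin{equation}\label{div}
{\rm div}(y^2\nabla t)=0,\qquad y|\nabla t|\le2 .
\end{equation}

\begin{lemma}\label{Lunif}
The image of the measure $y\,\Lambda$ under $t$ is $2\sigma^2$ times Lebesgue measure on $(0,1)$.
\end{lemma}
\begin{proof}
Fix $\tau\in(0,1)$. Apply the divergence theorem to $(t-\tau)_+y^2\nabla t$ on $\{\im\omega>\epsilon,\ |\omega|<R\}$. On the bottom segment the field is $O(\epsilon)$, because $y<\epsilon/\tau$ where $t>\tau$. On the arc $\omega=Re^{\ci\phi}$, \eqref{nev} gives $t\to1$, $y\sim R\sin\phi$ and $\partial_Rt\sim2\sigma^2R^{-3}$, uniformly in $\phi$. Letting $\epsilon\to0$ and then $R\to\infty$, we find $\int_{t>\tau}y^2|\nabla t|^2dA=\pi\sigma^2(1-\tau)$.
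\end{proof}

In particular $\int\im\omega\,d\Lambda=\int ty\,d\Lambda=\sigma^2$. Next we compute the Green potential of $\Lambda$ restricted to $\{t>\tau\}$. Let $f_\tau=y\,(t-\tau)_+^2$.

\begin{lemma}\label{Lgreen}
Let $\Psi$ be either $F$ or the identity, and let $0<\tau<1$. For $\theta\in\HH$,
\begin{equation}\label{pot}
\int_{t>\tau}g(\Psi(\omega),\theta)\,\Lambda(d\omega)=2\im\theta\cdot V(\theta),\qquad V(\theta):=(1-\tau)^2-\sum_{\Psi(\omega)=\theta}\frac{f_\tau(\omega)}{\im\theta}.
\end{equation}
For $\Psi=F$ we have $V=U_\tau$. For $x\in\R$,
\begin{equation}\label{bdry}
\int_{t>\tau}\frac{\im\Psi(\omega)}{|\Psi(\omega)-x|^2}\,\Lambda(d\omega)\ge\liminf_{\theta\to x}V(\theta).
\end{equation}
\end{lemma}
\begin{proof}
The function $f_\tau$ is locally $C^{1,1}$. By \eqref{div}, $\Delta f_\tau\,dA=\pi\mathbf 1\{t>\tau\}\Lambda$. The function $u=g(\Psi(\cdot),\theta)$ satisfies $\Delta u=-2\pi\sum_{\Psi(\omega)=\theta}\delta_\omega$. Apply Green's identity to $u$ and $f_\tau$ on the domain used in Lemma~\ref{Lunif}, with $\epsilon<\tau\im\theta/2$.

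On the bottom segment only points with $t>\tau$ contribute. There $\im\Psi\le\epsilon/\tau$ and $|\Psi'|\le1/\tau$. So $u$ and $f_\tau$ are $O(\epsilon)$ and their gradients are $O(1)$, and this boundary term vanishes as $\epsilon\to0$. On the arc,
\[
u=2\im\theta\,R^{-1}\sin\phi+O(R^{-2}),\qquad f_\tau=(1-\tau)^2R\sin\phi+O(R^{-1}),
\]
and both expansions can be differentiated in $R$. The integral of $u\,\partial_Rf_\tau-f_\tau\,\partial_Ru$ over the arc therefore tends to $2\pi(1-\tau)^2\im\theta$. This proves \eqref{pot}.

For $w\in\HH$ and $r>0$, expanding $g$ in a sine series gives
\[
\frac1{\pi r}\int_0^\pi g(w,x+re^{\ci\phi})\sin\phi\,d\phi=\frac{\im w}{\max\{|w-x|,r\}^2}.
\]
So the left side of \eqref{bdry} is at least $\frac2\pi\int_0^\pi V(x+re^{\ci\phi})\sin^2\phi\,d\phi$. Let $r\to0$.
\end{proof}

\subsection{Origin of the MMSE formula}

For $\omega\in\HH$ put
\[
p(\omega)=\frac1\pi\int\frac{\im\omega}{|\omega-x|^2}\mu_Z(dx),\qquad q(\omega)=\frac1\pi\int\frac{x\im\omega}{|\omega-x|^2}\mu_Z(dx),\qquad\zeta=q/p .
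\]
From $\pi p=-\im(1/F)$ and $\pi q=-\im(\omega/F)$ we get the first two relations below. The third follows by pairing $x$ with $-x$.
\begin{equation}\label{zeta}
\pi p|F|^2=y,\qquad\zeta=\omega-tF,\qquad|\zeta|\le\min\{K,2K^2/|\omega|\}.
\end{equation}
Applying $\bar\partial$ to the second relation gives $|\nabla\zeta|=|F||\nabla t|$. Since $p$ and $q$ are harmonic,
\begin{equation}\label{lap}
\Delta(q^2/p)\,dA=2p|\nabla\zeta|^2dA=\Lambda .
\end{equation}

Let $\sS,\sZ$ be free self-adjoint variables with laws $\mu,\mu_Z$ under a trace $\varphi$, and let $\sY=\sS+\sZ$. Write $\sR(z)=(z-\sY)^{-1}$, $G(z)=\varphi(\sR(z))$ and $C(z)=\varphi(\sZ\sR(z))$. Let $\omega_S,\omega_Z$ be the subordination functions of Appendix~\ref{AppA}.

\begin{lemma}\label{Ltwo}
For $z\in\HH$ and $\omega=\omega_Z(z)$,
\[
C(z)=\omega G(z)-1,\qquad\varphi\big(\sW\sR(z)\sW\sR(z)^*\big)=1-t(\omega),\quad\text{where }\sW=\sZ-\zeta(\omega).
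\]
\end{lemma}
\begin{proof}
We use the factorization of Haagerup and Lehner \cite{Haa,Leh}. Write $F_Y=1/G$. For large $|z|$, the variables $a=F_Y(\omega_S-\sS)^{-1}-1$ and $b=F_Y(\omega_Z-\sZ)^{-1}-1$ are centered and have small norm. By \eqref{sub}, $z-\sY=F_Y(1+a)^{-1}(1-ab)(1+b)^{-1}$. Hence
\[
(\omega_Z-\sZ)\sR=1+a+ab+aba+\cdots,\qquad(\omega_S-\sS)\sR=1+b+ba+bab+\cdots .
\]
The trace of the first series is $1$, which gives the formula for $C$.

Multiply the first series at $z$ by the second at $z'$. We mark values at $z'$ with a prime and write $[f]=f(z)-f(z')$. By freeness, only mirror-image words of even length contribute to the trace. Also $\varphi(aa')=[F_Y]/[\omega_S]-1$ and $\varphi(bb')=[F_Y]/[\omega_Z]-1$. Therefore
\[
\varphi\big((\omega_Z-\sZ)\sR\,(\omega_S'-\sS)\sR'\big)=\frac1{1-\varphi(aa')\varphi(bb')}=\frac{[\omega_S][\omega_Z]}{(z-z')[F_Y]} .
\]
By analytic continuation the outer expressions agree for $z\in\HH$ and $z'=\bar z$. Put $\eta=\im z$ and evaluate $t,y,F$ at $\omega$. Since $\im\omega_S=(1-t)y+\eta$, the right side equals $t(1-t)y/\eta+t$.

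On the left, \eqref{zeta} gives $\omega-\sZ=tF-\sW$ and $\bar\omega_S-\sS=(\bar z-\sY)+\sW+(1-t)\bar F$. Moreover $\varphi(\sR\sR^*)=\pi p(\omega)/\eta$ and $\varphi(\sZ\sR\sR^*)=\pi q(\omega)/\eta$, so $\varphi(\sW\sR\sR^*)=0$. The left side is thus $1+t(1-t)y/\eta-\varphi(\sW\sR\sW\sR^*)$. Comparing the two sides finishes the proof.
\end{proof}

For $\eta>0$ define
\[
p_\eta(x)=-\tfrac1\pi\im G(x+\ci\eta),\qquad q_\eta(x)=-\tfrac1\pi\im C(x+\ci\eta),\qquad\Gamma_\eta(\mu)=\int_\R\frac{q_\eta^2}{p_\eta}\,dx .
\]
By Lemma~\ref{Ltwo}, $p_\eta$ and $q_\eta$ are the values of $p$ and $q$ at $\omega_Z(x+\ci\eta)$.

\begin{lemma}\label{Lgain}
As $\eta\downarrow0$, $\Gamma_\eta(\mu)$ increases to $\sigma^2-\mmse(\mu)$. The convergence is uniform over finitely supported $\mu$.
\end{lemma}
\begin{proof}
We use the change of variables familiar from composition operators \cite{Sha}. The function $u=(q^2/p)\circ\omega_Z$ is smooth and subharmonic on $\HH$. It is $O(|z|^{-3})$ at infinity, by \eqref{zeta}. Green's identity against $\im z-\eta$, with a smooth cutoff at infinity, gives $\Gamma_\eta=\int(\im z-\eta)_+\Delta u\,dA$. By \eqref{lap} and the area formula,
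\[
\Gamma_\eta(\mu)=\int_\HH\ \sum_{z:\,\omega_Z(z)=\omega}(\im z-\eta)_+\ \Lambda(d\omega).
\]
The solution of \eqref{sub} is unique. So the points $z$ in this sum are exactly the points $w+\omega-F(\omega)$ that lie in $\HH$, where $w\in\HH$ and $F_\mu(w)=F(\omega)$. Monotone convergence gives the first claim.

Let $\mu$ have $n$ atoms, and write $F_\mu=P_1/P_2$ with $P_1,P_2$ real and monic of degrees $n$ and $n-1$. For $\theta\in\HH$, all roots of $P_1-\theta P_2$ lie in $\HH$, and their imaginary parts sum to $\im\theta$. A nonzero term in \eqref{mmse} requires $\im w>(1-t)y$. So there are at most $1/(1-t)$ such terms, and their sum is at most $ty$. Therefore
\[
0\le\sigma^2-\mmse(\mu)-\Gamma_\eta(\mu)\le\int\min\Big\{\frac\eta{1-t},\,ty\Big\}\,d\Lambda .
\]
The right side does not depend on $\mu$, and it tends to $0$ by dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

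The losses of $\widehat\Xi$ and of the oracle are at most $(\|\bZ\|+K)^2$. By Assumption~\ref{A}, when studying these two we may truncate the singular values of $\bZ$ at $K$. So assume $\|\bZ\|\le K$. Let $\cS,\cZ,\cY$ be the Hermitizations, for instance $\cY=\left[\begin{smallmatrix}0&\bY\\\bY^\intercal&0\end{smallmatrix}\right]$, and let $\tr$ be the normalized trace.

\subsubsection{The uniform upper bound}

Fix $\eta,\delta,d$ and take $\mu=\mu_S$ in the free model. Constants $c$ may depend on $K,H,\eta$ but on nothing else. Put $C_N(z)=\tr\cZ(z-\cY)^{-1}$, $q_N(x)=-\frac1\pi\im C_N(x+\ci\eta)$ and $I=\{\hat p>\delta\}$. Since $\int\hat p=1$, the set $I$ has measure at most $1/\delta$.

The function $\psi$ is odd, so the loss of \eqref{est} equals $\tr(\cZ-\tilde\psi(\cY))^2$. By Jensen's inequality for the convolution, the loss is at most $\tr\cZ^2-\int_I(2\psi q_N-\psi^2\hat p)$. On $I$, the value $\psi(x)$ maximizes $2s\hat q(x)-s^2\hat p(x)$ over $|s|\le K$. Comparing with $s=q_\eta/p_\eta$, we obtain
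\begin{equation}\label{loss}
\text{loss}\le\tr\cZ^2-\Gamma_\eta(\mu_S)+\int_{I^c}\frac{q_\eta^2}{p_\eta}+\int_I\Big(4K|\hat q-q_\eta|+2K|q_N-q_\eta|+K^2|\hat p-p_\eta|\Big).
\end{equation}

Define
\[
e_N(x)=\max_{|z-x-2\ci H|=H}|G_N-G|(z)+|G_N-G|(x+\ci\eta)+|C_N-C|(x+\ci\eta).
\]
By Lemma~\ref{Lfree}, $\sup_{\bS,x}\E\,e_N(x)\to0$. To integrate over $x$, let $D(x)=\int|x+\ci-s|^{-1}\mu_S(ds)$, so that $\int D^2dx\le\pi$. The resolvent identity gives
\[
\tr|z-\cY|^{-1}\le(1+K/\im z)\,\tr|z-\cS|^{-1},
\]
and the same holds in the free model. Hence $e_N\le cD$, and
\begin{equation}\label{L3}
\sup_\bS\E\int e_N^3\,dx\le c^2\pi\sup_{\bS,x}\E\,e_N(x)\to0 .
\end{equation}

For $\im z\ge H$ we have $\im\omega_Z(z)\ge H$, so $C(z)=\mathcal C(G(z)^2)$ by Lemma~\ref{Ltwo}. Cauchy's estimates then give $|T_d\widehat C-T_dC|\le c\,2^de_N$. Since $|C(z)|\le K/\im z$ on all of $\HH$, they also give $|T_dC(x)-C(x+\ci\eta)|\le\epsilon_d$. Here $\epsilon_d$ depends only on $K,H,\eta,d$, and it tends to $0$ as $d\to\infty$. By \eqref{L3} and H\"older's inequality, the last integral in \eqref{loss} has expectation at most $4K\epsilon_d/\delta+o(1)$, uniformly in $\bS$.

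Finally, $I^c\subset\{p_\eta\le2\delta\}\cup\{|\hat p-p_\eta|>\delta\}$. The integrand $q_\eta^2/p_\eta$ is at most $K^2/(\pi\eta)$, so the second set contributes $o(1)$ by \eqref{L3}. For the first set, the Schwarz--Pick lemma gives $|\omega_Z(x+\ci\eta)|\ge(\eta/H)|\omega_Z(x+\ci H)|$. For $|\omega|\ge2K$ we have $1/|\omega|\le2|G_{\mu_Z}(\omega)|$. With \eqref{zeta}, these yield
\[
|q_\eta/p_\eta|(x)\le c\,|G(x+\ci H)|\le cD(x).
\]
So the first set contributes at most $c\delta$. Altogether,
\[
\limsup_N\sup_\bS\big\{{\rm MSE}(\widehat\Xi,\bS)-\sigma^2+\Gamma_\eta(\mu_S)\big\}\le c\delta+4K\epsilon_d/\delta .
\]
Choose $\eta$ small using Lemma~\ref{Lgain}, then $\delta$ small, then $d$ large. A diagonal argument proves (a).

\subsubsection{The oracle}

The oracle loss is $\tr\cZ^2-\frac1N\sum_j(\bu_j^\intercal\bZ\bv_j)^2$. Write $\cZ$ in the eigenbasis $(\bu_j,\pm\bv_j)/\sqrt2$ of $\cY$, with eigenvalues $\lambda_k$. Then
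\begin{align*}
\frac1N\sum_j(\bu_j^\intercal\bZ\bv_j)^2&\le\frac1{2N}\sum_{k,l}\frac{4\eta^2\cZ_{kl}^2}{4\eta^2+(\lambda_k-\lambda_l)^2}\\
&=\frac\eta\pi\int\tr\cZ(x+\ci\eta-\cY)^{-1}\cZ(x-\ci\eta-\cY)^{-1}dx .
\end{align*}
Under the hypotheses of (b), all spectra are bounded. Lemma~\ref{Lfree}, polynomial approximation and dominated convergence show that the expectation of the right side tends to its value in the free model. By Lemma~\ref{Ltwo} this value is
\[
\Gamma_\eta(\mu)+\frac\eta\pi\int\big(1-t(\omega_Z(x+\ci\eta))\big)dx .
\]
The same lemma bounds the integrand by $\min\{1,4K^2/{\rm dist}(x,{\rm spec}\,\sY)^2\}$. Letting $\eta\to0$, the oracle MSE has lower limit at least $\mmse(\mu)$.

In the other direction, $p_\eta$ and $q_\eta$ converge pointwise as $\mu_S\to\mu$. Fatou's lemma and Lemma~\ref{Lgain} give $\limsup\mmse(\mu_S)\le\mmse(\mu)$. Together with (a), this proves (b).

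\subsubsection{The minimax risk}

By (a), the upper limit of $\cM_N(\rho)$ is at most the supremum over finitely supported laws, and this bound is achieved by $\widehat\Xi$.

Conversely, let $\Theta$ have finite maximal risk. Average $\bU^\intercal\Theta(\bU\bY\bV^\intercal)\bV$ over Haar matrices $\bU,\bV$, and set the result to $0$ on orbits where the integral diverges. By convexity and the invariance of the noise, the maximal risk does not increase. The averaged estimator is equivariant, and hence it is an RIE \cite[Lemma 5.1]{PM}. (Flipping the signs of one row and of the same column fixes a diagonal matrix, which forces the off-diagonal entries of its image to vanish.) Its loss is therefore at least that of the oracle.

Every compactly supported symmetric $\mu$ with $\mu(\{0\})\ge1-\rho$ is a limit of laws $\mu_S$ with $\|\bS\|$ bounded and $\rank\bS\le\rho N$. So (b) gives $\liminf\cM_N(\rho)\ge\mmse(\mu)$. This proves (c). \hfill$\square$

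\subsection{Proof of Theorem \ref{T3}}

For a compactly supported symmetric law $\mu$ and $\theta\in\HH$, define
\[
\kappa_\mu(\theta)=1-\frac{\sup\{\im w:\ w\in\HH,\ F_\mu(w)=\theta\}}{\im\theta},
\]
where the supremum of the empty set is $0$. Keeping only one root in the definition of $U_\tau$ gives
\begin{equation}\label{Uh}
U_\tau\le a^2-(a-\kappa_{\mu_Z})_+^2=2a\,h_a(\kappa_{\mu_Z}),\qquad a=1-\tau .
\end{equation}

\subsubsection{The rank as a bound on a potential}

\begin{lemma}\label{Lrank}
Let $\mu$ be symmetric and finitely supported. There is a positive measure $\nu$ on $\HH$ such that
\[
\im\theta\cdot\kappa_\mu(\theta)=\int g(\theta,\theta')\,\nu(d\theta').
\]
If $\mu(\{0\})\ge1-\rho$, then $\int2\im\theta\cdot k_s(\theta)\,\nu(d\theta)\le\rho$ for every $s\ge0$.
\end{lemma}
\begin{proof}
The largest imaginary part of a root of $P_1-\theta P_2$ is continuous in $\theta$. Away from finitely many branch values, it is locally a maximum of harmonic functions. So it is subharmonic, and $n(\theta)=\im\theta\cdot\kappa_\mu(\theta)$ is superharmonic with $0\le n\le\im\theta$.

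Since $F_\mu(w)=w+O(1/w)$, for large $|\theta|$ there is a root within distance $1$ of $\theta$. Thus $n$ is bounded. Its greatest harmonic minorant lies between $0$ and $\im\theta$, so it is a multiple of $\im\theta$, and so it is zero. The Riesz decomposition theorem \cite{Ran} gives $\nu$.

Now let $\mu(\{0\})\ge1-\rho$. For $v>0$, symmetry gives $F_\mu(\ci v)=\ci s$ with
\[
\frac vs=\int\frac{v^2}{v^2+x^2}\,\mu(dx)\in[1-\rho,1].
\]
As $v$ ranges over $(0,\infty)$, so does $s$. Hence $\kappa_\mu(\ci s)\le\rho$ for all $s>0$, which is the claim for $s>0$. The case $s=0$ follows from Fatou's lemma, because $k_s\to k_0$ pointwise.
\end{proof}

\subsubsection{The upper bound}

By Theorem~\ref{T1}(c) it suffices to treat finitely supported $\mu$ with $\mu(\{0\})\ge1-\rho$. In \eqref{mmse} keep only the highest root, and integrate only over $\{t>\tau\}$. Lemmas~\ref{Lunif}, \ref{Lrank} and \ref{Lgreen} and Tonelli's theorem give
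\begin{align*}
\sigma^2-\mmse(\mu)&\ge\int_{t>\tau}y\,\big(t-\kappa_\mu(F(\omega))\big)\,d\Lambda\\
&=\sigma^2(1-\tau^2)-\int\!\!\int_{t>\tau}g(F(\omega),\theta)\,\Lambda(d\omega)\,\nu(d\theta)\\
&=\sigma^2(1-\tau^2)-\int2\im\theta\cdot U_\tau(\theta)\,\nu(d\theta).
\end{align*}
If $U_\tau\le\int k_s\,\chi(ds)$, the last integral is at most $\rho|\chi|$ by Lemma~\ref{Lrank}. This proves the upper bound in \eqref{bounds}. Taking $\tau=\rho$ gives (a), once the lower bound is known.

\subsubsection{The lower bound and strict inequality}

We use infinitely divisible signals. By \eqref{ID}, the equation $F_{\mu_L}(w)=\theta$ has a root in $\HH$ exactly when $\Phi_L(\theta)<1$. The root is then unique, and $\im w=(1-\Phi_L(\theta))\im\theta$. So \eqref{mmse} becomes
\begin{equation}\label{mmseID}
\mmse(\mu_L)=\sigma^2-\int y\,(t-\Phi_L\circ F)_+\,d\Lambda=\int y\min\{t,\Phi_L\circ F\}\,d\Lambda .
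\end{equation}
By Appendix~\ref{AppA}, $\mu_L$ is admissible in Theorem~\ref{T1}(c) whenever $\Phi_L(0)\le\rho$.

For $x>0$ let $L_x=\frac{x^2}2(\delta_x+\delta_{-x})$. Then $\Phi_{L_x}(0)=1$, and $\Phi_{L_x}\to1$ pointwise as $x\to\infty$. Take $L=\epsilon L_x+(\rho-\epsilon)L_{x'}$ with $0\le\epsilon\le\rho$, and let $x'\to\infty$. Dominated convergence gives
\[
\sigma^2-\cM(\rho)\le J(\epsilon):=\int y\,\big(t-\rho+\epsilon(1-\Phi_{L_x}\circ F)\big)_+\,d\Lambda .
\]
By Lemma~\ref{Lunif}, $J(0)=\sigma^2(1-\rho)^2$. This is the lower bound in \eqref{bounds}.

The integrand of $J$ is convex in $\epsilon$, and its difference quotients are at most $y$. By monotone convergence, the symmetry $\omega\mapsto-\bar\omega$, and \eqref{bdry},
\[
J'(0+)=\int_{t>\rho}y\,(1-\Phi_{L_x}\circ F)\,d\Lambda\le2(1-\rho)\sigma^2-x^2\liminf_{\theta\to x}U_\rho(\theta).
\]
Under the hypothesis of (b), this is negative for some $x$. That proves (b).

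\subsubsection{High ranks}

Let $a=1-\rho\le\sigma^2/(16K_Z^2)$. By \eqref{Bsimple} it suffices to show that $|\theta|^2U_\rho(\theta)\le2a\sigma^2$. This is clear if $|\theta|^2\le2\sigma^2/a$, because $U_\rho\le a^2$.

Otherwise $|\theta|^2>32K_Z^2$. By \eqref{nev} and Rouch\'e's theorem, $F(\omega)=\theta$ has a root with $|\omega-\theta|\le K_Z$. This root lies in $\HH$, since $\im F$ has the sign of $\im\omega$. Put $\epsilon=K_Z^2/|\omega|^2$, which is less than $0.05$, and put $k=1-t(\omega)$. The symmetry of $\beta$ and the bound $\sigma^2\le K_Z^2$ give
\[
|\theta|\le\frac{|\omega|}{1-\epsilon},\qquad k\le\Phi_\beta(\omega)=\int\frac{|\omega|^2+x^2}{|\omega^2-x^2|^2}\,\beta(dx)\le\frac{\sigma^2(1+\epsilon)}{|\omega|^2(1-\epsilon)^2}.
\]
Hence $5\epsilon\le6K_Z^2/|\theta|^2$ and $k|\theta|^2\le\sigma^2/(1-5\epsilon)$. In particular $k<a$. By \eqref{Uh} it remains to check that $k|\theta|^2(1-k/(2a))\le\sigma^2$. This is obvious if $k|\theta|^2\le\sigma^2$. If not, then $k/(2a)\ge8K_Z^2/|\theta|^2\ge5\epsilon$, and the inequality follows again. \hfill$\square$

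\subsection{Proof of Theorem \ref{T2}}

Let $\widehat\bS$ be the SVD of $\bY$ truncated at rank $r=\lfloor\rho N\rfloor$. From $\|\bY-\widehat\bS\|_{\rm F}\le\|\bZ\|_{\rm F}$ we get $\|\widehat\bS-\bS\|_{\rm F}^2\le2\langle\bZ,\widehat\bS-\bS\rangle$. Since $\widehat\bS-\bS$ has rank at most $2r$, the squared error is at most $8$ times the sum of the $r$ largest squared singular values of $\bZ$. This standard argument gives the upper bound. For the lower bound we build a signal that imitates the top of the noise spectrum.

\begin{lemma}\label{Lmimic}
Let $\beta'\le\beta$ be a symmetric measure carried by $\{|x|\ge2\sigma\}$, with $\int x^{-2}\beta'(dx)\le\rho/4$. Then $\cM(\rho)\ge|\beta'|/441$.
\end{lemma}
\begin{proof}
For $\beta$-almost every $x$ we have $\limsup_{r\to0}\beta([x-r,x+r])/r>0$, and hence $\Phi_\beta(x)=\infty$. For such $x$, let $\omega_x=x+\ci v_x$ be the point of $\HH$ above $x$ at which $\Phi_\beta(\omega_x)=1$. Put $\vartheta(x)=\re F(\omega_x)$, an odd function of $x$. By Cauchy--Schwarz, $|\vartheta(x)-x|\le|G_\beta(\omega_x)|\le\sigma$. So the image $L$ of $\beta'$ under $\vartheta$ satisfies $\Phi_L(0)\le\rho$.

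Let $\omega$ satisfy $t(\omega)>2/3$, that is, $\Phi_\beta(\omega)<1/2$. For all real $x'$ we have $|\omega-x'|\le(1+|\omega-x|/v_x)|\omega_x-x'|$. Therefore $2\le(1+|\omega-x|/v_x)^2$, and so $v_x\le2.5\,|\omega-x|$. Cauchy--Schwarz also gives $|G_\beta(\omega)-G_\beta(\omega_x)|\le|\omega-\omega_x|$, and $\im G_\beta(\omega_x)=-v_x$. Thus
\[
|F(\omega)-\vartheta(x)|\le|\omega-x|+|\omega-\omega_x|+v_x\le7\,|\omega-x| .
\]
It follows that $\min\{t,\Phi_L\circ F\}\ge\Phi_{\beta'}/49$ on $\{t>2/3\}$. By \eqref{mmseID} and $y\ge\im\omega$,
\[
\cM(\rho)\ge\frac1{49}\int\beta'(dx)\int_{t>2/3}\frac{\im\omega}{|\omega-x|^2}\,\Lambda(d\omega).
\]
If $\Phi_\beta(x)=\infty$, Fatou's lemma gives $t(\theta)\to0$ as $\theta\to x$. Then \eqref{bdry}, with $\Psi$ the identity, shows that the inner integral is at least $1/9$.
\end{proof}

\begin{lemma}\label{Ltail}
For $R\ge2\sigma$, $\ \int_{|x|>2R}x^2\mu_Z(dx)\le16\,\beta(\{|x|>R\})$.
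\end{lemma}
\begin{proof}
The argument is of Davis--Kahan type \cite{DK}. Use $X,X',e$ from Appendix~\ref{AppA}. Let $P$ project onto the span of $e$ and the spectral subspace of $X'$ for $[-R,R]$. Then $\|PXP\|\le R+\sigma\le3R/2$ and $\|(1-P)XP\|^2=\beta(\{|x|>R\})$. Let $P'=\mathbf 1\{|X|>2R\}$, so that $\|P'P\|\le\|P'XP\|/(2R)$. Hence
\[
\|P'XP\|\le\tfrac34\|P'XP\|+\|(1-P)XP\| .
\]
The left side of the claim is $\|P'Xe\|^2\le\|P'XP\|^2$.
\end{proof}

If $\int_{|x|>2\sigma}x^{-2}d\beta\le\rho/4$, let $R=2\sigma$ and let $\beta'$ be the restriction of $\beta$ to $\{|x|>R\}$. Otherwise choose $R\ge2\sigma$, and a symmetric $\beta'$ lying between the restrictions of $\beta$ to $\{|x|>R\}$ and to $\{|x|\ge R\}$, such that $\int x^{-2}d\beta'=\rho/4$. In both cases $\rho R^2\le4\rho\sigma^2+4|\beta'|$. The two lemmas and \eqref{bounds} give
\[
\mathcal E(\rho)\le4\rho R^2+\int_{|x|>2R}x^2\,d\mu_Z\le16\rho\sigma^2+32|\beta'|\le(16+32\cdot441)\,\cM(\rho).
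\]
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{T4}}

When $\mu_Z=\mu_L$, the map $F$ is injective by \eqref{ID}. So \eqref{Uh} is an equality:
\[
U_\tau=2(1-\tau)\,h_{1-\tau}(\Phi_L).
\]
By the symmetry of $L$,
\[
\Phi_L(\theta)=\int\frac{|\theta|^2+x^2}{|\theta^2-x^2|^2}\,L(dx)\le\Phi_L(|\theta|).
\]
By Fatou's lemma, $\liminf_{\theta\to x}\Phi_L(\theta)\ge\Phi_L(x)$. With \eqref{Bsimple}, these facts give
\begin{equation}\label{BB}
B(\tau)\le2(1-\tau)\sup_{x>0}x^2h_{1-\tau}(\Phi_L(x))\le B_\R(\tau).
\end{equation}
Theorem~\ref{T3}(a) and (b) now yield \eqref{iff}. The set of $\rho$ that satisfy \eqref{iff} is closed in $(0,1)$ and is preserved when $\rho$ increases, because $h_a$ is continuous and nondecreasing in $a$. It is nonempty by Theorem~\ref{T3}(c).

Let $b$ be the last expression in \eqref{slope}. By \eqref{BB}, $B(\tau)\le b$ for all $\tau$. Letting $\tau\to0$ in \eqref{bounds} gives $\cM(\rho)\le\rho b$. Conversely, apply \eqref{mmseID} to the signal measure $\rho L_x$. By monotone convergence and \eqref{bdry}, for every $\tau\in(0,1)$,
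\[
\liminf_{\rho\to0}\frac{\cM(\rho)}\rho\ge\int y\,(\Phi_{L_x}\circ F)\,d\Lambda\ge2(1-\tau)\,x^2h_{1-\tau}(\Phi_L(x)).
\]
Let $\tau\to0$ and take the supremum over $x$. \hfill$\square$

\subsection{Proof of Corollary \ref{Cor}}

In each model, Assumption~\ref{A} follows from standard norm bounds and the known limiting spectra \cite{BG07,BG09}. Put $a=1-\rho$.

\smallskip\noindent(a) Here $\mu_Z$ is the free convolution of a semicircle law and symmetric two-point laws. If $F_\mu(w)=F_{\mu'}(w')=\theta$ and $z=w+w'-\theta$ lies in $\HH$, then $F_{\mu\boxplus\mu'}(z)=\theta$ by uniqueness in \eqref{sub}. Hence $\kappa_{\mu\boxplus\mu'}\le\kappa_\mu+\kappa_{\mu'}$. Also $U_\rho\le2a\kappa_{\mu_Z}$ by \eqref{Uh}. By Theorem~\ref{T3}(a), it suffices to show for each summand that $\kappa\le\int k_s\,\chi(ds)$ with $|\chi|$ equal to its variance.

For the semicircle law, $\kappa\le\sigma_0^2k_0$ by \eqref{ID}. For a two-point law, rescale to $\frac12(\delta_1+\delta_{-1})$. The roots are then $(\theta\pm\sqrt{\theta^2+4})/2$, and their imaginary parts agree only for $\theta\in\ci(0,2]$. So the measure $\nu$ of Lemma~\ref{Lrank} is carried by this segment, and $\kappa=\int k_s\,\chi(ds)$ for a measure $\chi$ on $(0,2]$. Its mass is $\lim_{v\to\infty}v^2\kappa(\ci v)=1$.

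\smallskip\noindent(b) Rescale so that $\mu_Z$ is uniform on $[-1,1]$ and $\sigma^2=1/3$. We check that $|\theta|^2U_\rho\le2a/3$. This is clear if $|\theta|^2\le2/3$. Otherwise put $u=1/\theta$ and $r=|u|<\pi/2$. The function $G_{\mu_Z}$ maps $\HH$ onto the strip $-\pi/2<\im u<0$, with inverse $\coth$. So $F(\omega)=\theta$ has the root
\[
\omega=\coth u=\theta+\sum_{j\ge1}\frac{2u}{u^2+j^2\pi^2}.
\]
Taking imaginary parts,
\[
1-t(\omega)=\sum_{j\ge1}\frac{2r^2(j^2\pi^2-r^2)}{|u^2+j^2\pi^2|^2}\le\sum_{j\ge1}\frac{2r^2}{j^2\pi^2-r^2}=1-r\cot r .
\]
By \eqref{Uh} and the inequality $\sin^{-2}r\ge r^{-2}+1/3$,
\[
U_\rho\le2a\,h_1(1-t)=a(1-t^2)\le a(1-r^2\cot^2r)\le2ar^2/3 .
\]

\noindent(c) Here $\mathcal C(u)=cu/(1-u)$. So $L=cL_1$, $\sigma^2=c$, and
\[
\Phi_L(\sqrt s)=c\,\ell(s),\qquad\ell(s)=\frac{s+1}{(s-1)^2}.
\]
Condition \eqref{iff} says that $s\,h_a(c\ell(s))\le c$ for all $s>0$. As $s\to\infty$,
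\[
s\,h_a(c\ell(s))=c+\Big(3c-\frac{c^2}{2a}\Big)\frac1s+O(s^{-2}),
\]
so $c\ge6a$ is necessary. For sufficiency we may take $a=c/6$, since $h_a$ is nondecreasing in $a$. For $s\le12$ use $h_a\le a/2$. For $s>12$ we have $\ell<1/6$, and the condition becomes $s\ell(1-3\ell)\le1$. This is the true inequality $(3s-1)(s-1)^2\le3s(s+1)^2$.

For the last claim, take the signal measure $\rho L_1$. Its potential composed with $F$ is $(\rho/c)(1-t)$. By \eqref{mmseID} and Lemma~\ref{Lunif}, its MMSE is
\[
2c\int_0^1\min\{t,(\rho/c)(1-t)\}\,dt=\frac{c\rho}{c+\rho}.
\]
This completes the proof. \hfill$\square$

\appendix

\section{Facts from Free Probability}\label{AppA}

\paragraph{The measure $\beta$.}
Let $X$ be multiplication by $x$ on $L^2(\mu_Z)$, let $e$ be the constant function $1$, and let $X'$ be the compression of $X$ to $e^\perp$. Since $\langle e,Xe\rangle=0$, the Schur complement formula gives $F(\omega)=\omega-G_\beta(\omega)$, where $\beta$ is the spectral measure of $X'$ at the vector $Xe$. Taking imaginary parts gives the second identity in \eqref{nev}.

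\paragraph{Subordination \cite{Voi,Bia,BB}.}
Let $\mu,\mu_Z$ be centered and compactly supported. There are analytic maps $\omega_S,\omega_Z:\HH\to\HH$, with imaginary parts at least $\im z$, such that
\begin{equation}\label{sub}
F_\mu(\omega_S(z))=F_{\mu_Z}(\omega_Z(z))=\omega_S(z)+\omega_Z(z)-z .
\end{equation}
The common value is $F_{\mu\boxplus\mu_Z}(z)$. Both maps extend by reflection, and they equal $z+O(1/z)$ at infinity. For each $z\in\HH$, the system \eqref{sub} has only one solution in $\HH^2$. Indeed, eliminating $\omega_S$ shows that $\omega_Z(z)$ is a fixed point of an analytic map from $\HH$ into $\{\im w\ge\im z\}$, and such a map has at most one fixed point.

\paragraph{Infinitely divisible laws \cite{BV}.}
For every finite, symmetric, compactly supported measure $L$, the law $\mu_L$ exists and is compactly supported. For $w,\theta\in\HH$,
\begin{equation}\label{ID}
F_{\mu_L}(w)=\theta\quad\Longleftrightarrow\quad w=\theta+G_L(\theta).
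\end{equation}
The forward implication is the free L\'evy--Khintchine formula. The converse follows from the same uniqueness of fixed points. If $\Phi_L(0)\le\rho<1$, take $\theta=\ci s$ in \eqref{ID}. Then $wG_{\mu_L}(w)=1-\Phi_L(\ci s)\ge1-\rho$. Letting $s\to0$ gives $\mu_L(\{0\})\ge1-\rho$.

\section{Asymptotic Freeness, Uniformly in the Signal}\label{AppB}

The reduction of square matrices to the free convolution of symmetrized laws is due to Haagerup and Larsen \cite{HL}. We need the following uniform version.

\begin{lemma}\label{Lfree}
Suppose that Assumption~\ref{A} holds and $\|\bZ\|\le K$. Let $\sS,\sZ$ be free with laws $\mu_S,\mu_Z$. For fixed integers $n_1,\dots,n_k\ge0$,
\[
\E\big|\tr f_1(\cS)\cZ^{n_1}\cdots f_k(\cS)\cZ^{n_k}-\varphi\big(f_1(\sS)\sZ^{n_1}\cdots f_k(\sS)\sZ^{n_k}\big)\big|\to0,
\]
uniformly in $\bS$ and in Borel functions with $|f_i|\le1$. Consequently, for every compact $\mathcal K\subset\HH$,
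\[
\sup_{\bS}\ \sup_{x\in\R}\ \E\max_{z\in\mathcal K}\big(|G_N-G|+|C_N-C|\big)(x+z)\to0 .
\]
\end{lemma}
\begin{proof}
We may take $\bS$ diagonal and $\bZ=\mathbf W_1\mathbf D\mathbf W_2^\intercal$, where $\mathbf W_1,\mathbf W_2$ are Haar orthogonal and the three factors are independent. The moments of $\mathbf D$ converge. By the usual centering induction, it is enough to show that alternating products of traceless bounded functions of $\cS$ and of $\cZ$ have traces that tend to zero.

Condition on $\mathbf D$ and expand in $N\times N$ blocks. This gives finitely many terms of the form
\[
\tr\big(\mathbf A_1\mathbf W_{i_1}\mathbf B_1\mathbf W_{j_1}^{-1}\mathbf A_2\mathbf W_{i_2}\mathbf B_2\mathbf W_{j_2}^{-1}\cdots\big),
\]
with bounded deterministic diagonal matrices $\mathbf A_l,\mathbf B_l$. Any of these that stands between two Haar factors with the same index is traceless. Split each of the others into a traceless part and a scalar. Each resulting word alternates traceless matrices with nontrivial reduced words in $\mathbf W_1,\mathbf W_2$.

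Independent Haar orthogonal matrices are asymptotically free from each other and from any bounded deterministic family that has a limiting distribution \cite[Section 5]{CS}. So along any sequence of choices with a limiting distribution, these traces tend to zero in probability, and in $L^1$ because they are bounded. Every sequence of choices has such a subsequence. This proves the first claim.

For $\im z\ge2K$, the series $(z-\cY)^{-1}=\sum_{k\ge0}(z-\cS)^{-1}\big(\cZ(z-\cS)^{-1}\big)^k$ converges uniformly in $\bS$ and $\re z$, and so does its free counterpart. Along any sequence $(\bS_N,x_N)$, the functions $(G_N-G)(x_N+z)$ and $(C_N-C)(x_N+z)$ therefore tend to zero in probability at each such $z$. They are analytic on $\HH$ and bounded by $2\max\{1,K\}/\im z$. Vitali's theorem and bounded convergence give the second claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BB} S.~Belinschi and H.~Bercovici. A new approach to subordination results in free probability. \emph{J. Anal. Math.} 101, 2007.
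\bibitem{BG07} F.~Benaych-Georges. Infinitely divisible distributions for rectangular free convolution: classification and matricial interpretation. \emph{Probab. Theory Related Fields} 139, 2007.
\bibitem{BG09} F.~Benaych-Georges. Rectangular random matrices, related convolution. \emph{Probab. Theory Related Fields} 144, 2009.
\bibitem{BN} F.~Benaych-Georges and R.~R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 2012.
\bibitem{BV} H.~Bercovici and D.~Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42, 1993.
\bibitem{Bia} P.~Biane. Processes with free increments. \emph{Math. Z.} 227, 1998.
\bibitem{BABP} J.~Bun, R.~Allez, J.-P. Bouchaud and M.~Potters. Rotational invariant estimator for general noisy matrices. \emph{IEEE Trans. Inform. Theory} 62, 2016.
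\bibitem{Chen} Q.~Chen, R.~Skerk, J.~Barbier, F.~Camilli, J.~Ma and H.~Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.
\bibitem{CS} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
\bibitem{DK} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem{Beyond} Denoising rotationally invariant matrices beyond Gaussian noise. arXiv:2612.43216.
\bibitem{DG} D.~Donoho and M.~Gavish. Minimax risk of matrix denoising by singular value thresholding. \emph{Ann. Statist.} 42, 2014.
\bibitem{GD} M.~Gavish and D.~Donoho. Optimal shrinkage of singular values. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{Haa} U.~Haagerup. On Voiculescu's R- and S-transforms for free non-commuting random variables. \emph{Fields Inst. Commun.} 12, 1997.
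\bibitem{HL} U.~Haagerup and F.~Larsen. Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. \emph{J. Funct. Anal.} 176, 2000.
\bibitem{He} Z.~He, Q.~Chen, J.~Ma, H.~Zhang and X.~Yuan. Extensive-rank matrix denoising under i.i.d.\ non-Gaussian noise. arXiv:2611.29179.
\bibitem{LMG} I.~Landau, G.~Mel and S.~Ganguli. Singular vectors of sums of rectangular random matrices and optimal estimation of high-rank signals: the extensive spike model. \emph{Phys. Rev. E} 108, 2023.
\bibitem{Leh} F.~Lehner. On the computation of spectra in free probability. \emph{J. Funct. Anal.} 183, 2001.
\bibitem{Nad} R.~R. Nadakuditi. OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{PM} F.~Pourkamali and N.~Macris. Rectangular rotational invariant estimator for high-rank matrix estimation. arXiv:2403.04615.
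\bibitem{Ran} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{RG} E.~Romanov and M.~Gavish. Near-optimal matrix recovery from random linear measurements. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.
\bibitem{SN} A.~Shabalin and A.~Nobel. Reconstruction of a low-rank matrix in the presence of Gaussian noise. \emph{J. Multivariate Anal.} 118, 2013.
\bibitem{Sha} J.~H. Shapiro. The essential norm of a composition operator. \emph{Ann. of Math.} 125, 1987.
\bibitem{Tro} E.~Troiani, V.~Erba, F.~Krzakala, A.~Maillard and L.~Zdeborov\'a. Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.
\bibitem{Voi} D.~Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I. \emph{Comm. Math. Phys.} 155, 1993.
\end{thebibliography}

\end{document}
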